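\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bfseries A short proof of universality and identifiability\\ for dissipative dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a diffusion with a unique invariant density can be expressed through its diffusion matrix, an energy landscape and an antisymmetric matrix of bandwidth one. The landscape and the reversible and irreversible parts of the drift are then uniquely determined. This theorem of Zhu, Soh, Pavliotis and Li was proved by constructing the matrix recursively. Here, we give a simpler proof under the same assumptions. We compute modulo the vector fields that banded matrices represent. Two substitutions into one identity show that every divergence-free field is congruent to zero, so there is no recursion to set up and no compatibility condition to check. The same argument shows that the band can be replaced by any connected pattern of entries.
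\end{abstract}

\section{Introduction}

A stochastic system in a non-equilibrium steady state carries a circulating probability current. It is classical to write this current as the divergence of an antisymmetric matrix, which separates the drift into a reversible and an irreversible part~\cite{dacosta,eyink,graham}. Such representations have been derived by Fourier analysis~\cite{ma} and recently extended to time-dependent marginals~\cite{duffield}. In dimension $D$, they use $D(D-1)/2$ scalar functions for the matrix.

Zhu, Soh, Pavliotis and Li~\cite{zhu} built their learning framework, Universal and Identifiable Dissipative Dynamics (UIDD), on a sharper statement. Their main theorem says that the $D-1$ entries next to the diagonal suffice, and that the resulting energy landscape is unique. The work lies in the band structure, which the representations above do not provide. The simplest proof of it known to us is the recursion of Feng and Shang~\cite{feng}, which is the argument given in~\cite{zhu} and in the monograph~\cite[Sec.~VI.9]{hairer}. Its steps are listed in Table~\ref{tab:comparison}.

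\begin{table}[htbp]
\centering
\small
\begin{tabular}{l|l|l}
\toprule
 & Recursive proof~\cite{feng,hairer,zhu} & This proof\\
\midrule
Starting point & $D$ coupled equations & one identity, \eqref{eq:move}\\
Construction & first, recursive and last entry & two substitutions\\
Mixed-derivative identity & proved by induction & not needed\\
Compatibility condition & checked for the last entry & not needed\\
Differentiation under integrals & needed & not needed\\
\bottomrule
\end{tabular}
\caption{Two ways to write a divergence-free field as the divergence of a banded antisymmetric matrix.}
\label{tab:comparison}
\end{table}

We prove the theorem without solving for the entries. Call two vector fields congruent if they differ by the divergence of a banded antisymmetric matrix, and let $I_i$ denote integration in the $i$-th variable. Up to congruence, each component $u_ie_i$ of a field $u$ can be replaced by $(I_1\partial_iu_i)\,e_1$. Summing over $i$ gives
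\[
u\equiv\big(I_1(\nabla\cdot u)\big)\,e_1,
\]
and the right-hand side vanishes for a stationary current. The rest of the theorem follows from the product rule and the stationary Fokker--Planck equation. Methods~\ref{app:comparison} describes what is borrowed from earlier work.

\section{Results}

\subsection{UIDD Decomposition}

Consider the It\^o stochastic differential equation (SDE) on $\R^D$
\begin{equation}\label{eq:sde}
\dot{\Z}_t=g(\Z_t)+\sigma(\Z_t)\dot{\B}_t,\qquad M=\sigma\sigma^{\top}/2,
\end{equation}
with unique invariant density $\rho$. The standing assumptions are those of~\cite{zhu} and are listed in Methods~\ref{app:theory}. We seek a potential $V$ and an antisymmetric matrix field $W$ such that
\begin{equation}\label{eq:uidd}
g=\underbrace{-M\nabla V+\nabla\cdot M}_{f_{\mathrm{rev}}}\;+\;\underbrace{(-W\nabla V+\nabla\cdot W)}_{f_{\mathrm{irr}}}.
\end{equation}
We call $(V,W)$ a \emph{decomposition} if $e^{-V}$ is a non-zero element of $L^1(\R^D)\cap C^2(\R^D)$, the class of stationary densities used in~\cite{zhu}, and \eqref{eq:uidd} holds wherever $V$ is finite. The value $V=+\infty$ is allowed because $\rho$ may vanish.

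\paragraph{Stationary Density}
Define the current of a function $q$ by
\[
F_q=gq-\nabla\cdot(qM).
\]
For $q=e^{-V}$ and any matrix field $N$, the product rule gives $\nabla\cdot(qN)=q(-N\nabla V+\nabla\cdot N)$. On $\{q>0\}$, \eqref{eq:uidd} is therefore equivalent to
\begin{equation}\label{eq:current}
F_q=\nabla\cdot(qW).
\end{equation}
Both existence and uniqueness will be read from this equation.

\paragraph{Mathematical Characterization}
The following is Theorem~1 of~\cite{zhu}. We prove it in Methods~\ref{app:proof}.

\begin{theorem}\label{thm:main}
The SDE in \eqref{eq:sde} has a decomposition in which $V=-\log\rho$ and $W$ has bandwidth~$1$, that is, $W_{ij}=0$ unless $|i-j|=1$. In particular, $e^{-V}\in L^1(\R^D)$ and \eqref{eq:uidd} holds on $\{\rho>0\}$. All decompositions have the same potential up to an additive constant, and the same $-\nabla V$, $f_{\mathrm{rev}}$ and $f_{\mathrm{irr}}$.
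\end{theorem}

The matrix $M$ may be singular, and no decay of the current is assumed.

\subsection{Linear Case and Other Patterns}

The proof uses only that the band links all coordinates to one another. A linear example shows that this property is also necessary. For $i\neq j$, take
\begin{equation}\label{eq:linear}
g(z)=-z+z_je_i-z_ie_j,\qquad \sigma=\sqrt2\,\mathrm{Id}.
\end{equation}
This stable Ornstein--Uhlenbeck process has the standard Gaussian as its unique invariant distribution, and $F_\rho=\rho\,(z_je_i-z_ie_j)$. Representing it requires a chain of entries of $W$ from $i$ to $j$, which gives the following by-product (Methods~\ref{app:patterns}).

\begin{proposition}\label{prop:graph}
Let $G$ be a graph on $\{1,\dots,D\}$, where $D\ge2$. Every SDE satisfying the standing assumptions has a decomposition with $W$ supported on the edges of $G$ if and only if $G$ is connected.
\end{proposition}

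\section{Discussion}

The argument explains why a band is enough. An entry at position $(i,j)$ can transfer any contribution to the divergence from the $i$-th component of a field to the $j$-th. Along a connected pattern, all contributions can be collected in one component, where they cancel. Any spanning tree therefore serves as well as the band, and no fixed pattern with fewer than $D-1$ independent entries is universal. As in~\cite{zhu}, uniqueness concerns $f_{\mathrm{irr}}$ and not $W$ itself: adding $C/\rho$ to $W$, with $C$ constant and antisymmetric, leaves \eqref{eq:current} unchanged.

\begin{thebibliography}{99}

\bibitem{bogachev}
V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov.
\emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem{dacosta}
L.~Da~Costa and G.~A. Pavliotis.
The entropy production of stationary diffusions.
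\emph{J. Phys. A}, 56:365001, 2023.

\bibitem{duffield}
S.~Duffield.
A complete decomposition of stochastic differential equations.
arXiv:2601.07834, 2026.

\bibitem{echeverria}
P.~Echeverr\'ia.
A criterion for invariant measures of Markov processes.
\emph{Z. Wahrsch. Verw. Gebiete}, 61:1--16, 1982.

\bibitem{ethier}
S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{eyink}
G.~L. Eyink, J.~L. Lebowitz, and H.~Spohn.
Hydrodynamics and fluctuations outside of local equilibrium: driven diffusive systems.
\emph{J. Stat. Phys.}, 83:385--472, 1996.

\bibitem{feng}
K.~Feng and Z.~Shang.
Volume-preserving algorithms for source-free dynamical systems.
\emph{Numer. Math.}, 71:451--463, 1995.

\bibitem{graham}
R.~Graham.
Covariant formulation of non-equilibrium statistical thermodynamics.
\emph{Z. Phys. B}, 26:397--405, 1977.

\bibitem{hairer}
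E.~Hairer, C.~Lubich, and G.~Wanner.
\emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem{kato}
T.~Kato.
Schr\"odinger operators with singular potentials.
\emph{Israel J. Math.}, 13:135--148, 1972.

\bibitem{ma}
Y.-A. Ma, T.~Chen, and E.~Fox.
A complete recipe for stochastic gradient MCMC.
\emph{Advances in Neural Information Processing Systems}, 28, 2015.

\bibitem{mclachlan}
R.~I. McLachlan, H.~Z. Munthe-Kaas, G.~R.~W. Quispel, and A.~Zanna.
Explicit volume-preserving splitting methods for linear and quadratic divergence-free vector fields.
\emph{Found. Comput. Math.}, 8:335--355, 2008.

\bibitem{weyl}
H.~Weyl.
The method of orthogonal projection in potential theory.
\emph{Duke Math. J.}, 7:411--444, 1940.

\bibitem{xue}
H.~Xue and A.~Zanna.
Explicit volume-preserving splitting methods for polynomial divergence-free vector fields.
\emph{BIT}, 53:265--281, 2013.

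\bibitem{zhu}
A.~Zhu, B.~W. Soh, G.~A. Pavliotis, and Q.~Li.
Identifiable learning of dissipative dynamics.
arXiv:2510.24160, 2025.

\end{thebibliography}

\appendix

\section*{Methods}

\section{Comparison to Existing Proofs}\label{app:comparison}

\paragraph{UIDD}
We keep the outer strategy of~\cite{zhu}: represent the stationary current, divide by $\rho$, and deduce uniqueness from that of the invariant distribution. \eqref{eq:current} merges the separate computations made there for existence and stationarity. The main simplification is the proof of Lemma~\ref{lem:band} below.

\paragraph{Essentially Hamiltonian Decomposition}
The statement of Lemma~\ref{lem:band} is due to Feng and Shang~\cite{feng}, and normalized potentials of this kind go back to Weyl~\cite{weyl}. The recursive proof solves $D$ equations for $D-1$ unknowns, one at a time. The last unknown must satisfy two equations, and an induction on mixed derivatives of the earlier ones shows that these are compatible. Our proof never forms this overdetermined system. It is still constructive: tracing the congruences, with the neighbor $j=i+1$ in step (a) whenever $i<D$, recovers the functions of the recursion up to sign. What is new is the argument, and the matrix has the same regularity as before.

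\paragraph{Volume-preserving Splittings}
Separating from each component $u_i$ a part that does not depend on $z_i$ is the diagonal and off-diagonal splitting of McLachlan, Munthe-Kaas, Quispel and Zanna~\cite{mclachlan}. Xue and Zanna~\cite{xue} organize the diagonal part of a polynomial field by the terms of its divergence. We use both ideas, for general $C^1$ fields and modulo the fields that the band represents.

\section{Theoretical Results}\label{app:theory}

\begin{assumption}\label{ass:1}
The coefficients $g$ and $\sigma$ are globally Lipschitz, and hence grow at most linearly.
\end{assumption}

\begin{assumption}\label{ass:2}
The drift $g$ is $C^1$ and $\sigma$ is $C^2$. There is exactly one invariant distribution, and it has a density $\rho\in C^2(\R^D)$.
\end{assumption}

Divergences of matrices are taken by rows, $(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$. For every matrix field, we require each entry $A_{ij}$ and the derivative $\partial_jA_{ij}$ to be continuous.

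\subsection{Stationary Density}\label{app:stationary}

Let $L\phi=g\cdot\nabla\phi+\sum_{i,j}M_{ij}\partial_i\partial_j\phi$. Our only input beyond calculus is the standard Fokker--Planck criterion, which~\cite{zhu} also uses in both directions: \emph{under Assumption~\ref{ass:1}, a probability measure $\mu$ is invariant if and only if $\int L\phi\,\mathrm{d}\mu=0$ for all $\phi\in C_c^\infty(\R^D)$}. See~\cite{echeverria} and~\cite[Ch.~4, Thm.~9.17]{ethier}.

Integration by parts gives $\int qL\phi=\int F_q\cdot\nabla\phi$ for $q\in C^1(\R^D)$. Hence, for a probability density $q\in C^2(\R^D)$,
\begin{equation}\label{eq:fpe}
\nabla\cdot F_q=0\quad\Longleftrightarrow\quad q=\rho.
\end{equation}

\subsection{Mathematical Characterization}\label{app:proof}

For continuous $h$, let $I_ih$ be the primitive of $h$ in the variable $z_i$ that vanishes at $z_i=0$.

\begin{lemma}\label{lem:band}
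Let $D\ge2$. Every $u\in C^1(\R^D;\R^D)$ with $\nabla\cdot u=0$ is the divergence of an antisymmetric matrix field of bandwidth~$1$.
\end{lemma}

\begin{proof}
Write $\equiv$ for congruence modulo the vector space of all such divergences. For $|i-j|=1$, the matrix with $H$ at $(i,j)$, $-H$ at $(j,i)$ and zeros elsewhere gives
\begin{equation}\label{eq:move}
(\partial_jH)\,e_i\equiv(\partial_iH)\,e_j.
\end{equation}
We make two substitutions, with $b$ and $s$ continuous.
\begin{itemize}
\item[(a)] If $b$ does not depend on $z_i$, then $H=I_jb$ gives $b\,e_i\equiv0$.
\item[(b)] Taking $H=I_iI_js=I_jI_is$ gives $(I_is)\,e_i\equiv(I_js)\,e_j$. Thus $(I_1s)\,e_1\equiv\dots\equiv(I_Ds)\,e_D$.
\end{itemize}
Since $u_i-I_i\partial_iu_i$ does not depend on $z_i$,
\[
u=\sum_iu_i\,e_i
\overset{\text{(a)}}{\equiv}\sum_i(I_i\partial_iu_i)\,e_i
\overset{\text{(b)}}{\equiv}\sum_i(I_1\partial_iu_i)\,e_1
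=\big(I_1(\nabla\cdot u)\big)\,e_1=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} The current $F_\rho$ is $C^1$, and it is divergence-free by \eqref{eq:fpe}. Lemma~\ref{lem:band} gives $F_\rho=\nabla\cdot A$ with $A$ antisymmetric of bandwidth~$1$.\footnote{The construction in~\cite{zhu} presumes $D\ge2$. For $D=1$, take $A=0$. Indeed, $F_\rho$ is then a constant $c$. Choose $\eta\in C_c^\infty(1,2)$ with $\int\eta=1$ and put $\eta_R=\eta(\cdot/R)/R$. Linear growth gives $c=\int\rho\,(g\eta_R+M\eta_R')=O\big(\int_R^{2R}\rho\big)\to0$ as $R\to\infty$.} Then $q=\rho$ and $W=A/\rho$ satisfy \eqref{eq:current} on $\{\rho>0\}$.

\emph{Uniqueness.} Given a decomposition, add a constant to $V$ so that $q=e^{-V}$ has integral one. For $\phi\in C_c^\infty(\{q>0\})$, \eqref{eq:current} and antisymmetry give
\begin{equation}\label{eq:weak}
\int F_q\cdot\nabla\phi=-\int q\sum_{i,j}W_{ij}\,\partial_i\partial_j\phi=0.
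\end{equation}
So the continuous function $\nabla\cdot F_q$ vanishes on the closure of $\{q>0\}$. It also vanishes on the complementary open set, where $q=0$. By \eqref{eq:fpe}, $q=\rho$. This determines $V$, hence $-\nabla V$ and $f_{\mathrm{rev}}$, and hence $f_{\mathrm{irr}}=g-f_{\mathrm{rev}}$.
\end{proof}

\section{Supplementary Results}

The two results of this section go beyond Theorem~\ref{thm:main} and are not used in its proof.

\subsection{Other Patterns}\label{app:patterns}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
In the proof of Lemma~\ref{lem:band}, replace $|i-j|=1$ by adjacency in $G$. Step (a) needs every vertex to have a neighbor, and step (b) needs a path between any two vertices. Both hold if $G$ is connected.

Otherwise, choose a component $S$ of $G$ and indices $i\in S$, $j\notin S$, and consider \eqref{eq:linear}. By Theorem~\ref{thm:main}, a decomposition supported on $G$ would satisfy $F_\rho=\nabla\cdot(\rho W)$. In the sense of distributions, we would then have
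\[
-z_iz_j\,\rho=\sum_{k\in S}\partial_k(F_\rho)_k=\sum_{k,l\in S}\partial_k\partial_l(\rho W_{kl})=0,
\]
which is false.
\end{proof}

\subsection{Potentials Given Only on the Support}

The uniqueness argument in~\cite{zhu}, like ours, treats $e^{-V}$ as a density on all of $\R^D$. Uniqueness persists with no integrability assumption and no condition at the boundary of the support. The proof uses the convex truncation behind Kato's inequality~\cite{kato}, a standard tool for Fokker--Planck equations~\cite{bogachev}.

\begin{proposition}
Let $\Omega=\{\rho>0\}$. If $V\in C^1(\Omega)$ and an antisymmetric $W$ satisfy \eqref{eq:uidd} on $\Omega$, then $V+\log\rho$ is constant on $\Omega$.
\end{proposition}

\begin{proof}
Add a constant to $V$ so that $q=e^{-V}<\rho$ somewhere. Put $w=(\rho-q)_+$ on $\Omega$ and $w=0$ elsewhere. Since $0\le w\le\rho$, this function is continuous and integrable on $\R^D$. On $U=\{w>0\}$ it is $C^1$, and $F_w=w\beta-M\nabla w$ with $\beta=g-\nabla\cdot M\in C^1$. By \eqref{eq:fpe}, \eqref{eq:weak} and approximation, $\int F_w\cdot\nabla\psi=0$ for all $\psi\in C_c^1(U)$.

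Fix a smooth convex $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[2,\infty)$, and set
\[
w_\varepsilon=\varepsilon\,\theta(w/\varepsilon),\qquad
a_\varepsilon=\theta'(w/\varepsilon),\qquad
r_\varepsilon=wa_\varepsilon-w_\varepsilon.
\]
These functions vanish on $\{w<\varepsilon\}$ and are $C^1$ on $\R^D$. Both $w_\varepsilon-w$ and $r_\varepsilon$ are uniformly $O(\varepsilon)$. Since $\theta''\ge0$ and $M$ is positive semidefinite, on $U$ we have
\[
a_\varepsilon F_w=F_{w_\varepsilon}+r_\varepsilon\beta,\qquad
F_w\cdot\nabla a_\varepsilon\le w\beta\cdot\nabla a_\varepsilon=\beta\cdot\nabla r_\varepsilon.
\]
For $0\le\phi\in C_c^\infty(\R^D)$, the choice $\psi=a_\varepsilon\phi$ therefore gives
\[
0\le\int\big(F_{w_\varepsilon}\cdot\nabla\phi+\beta\cdot\nabla(r_\varepsilon\phi)\big)
=\int\big(w_\varepsilon L\phi-r_\varepsilon\phi\,\nabla\cdot\beta\big)
\xrightarrow[\varepsilon\to0]{}\int wL\phi.
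\]

Next, let $0\le\chi\in C_c^\infty(\R^D)$ equal one near the origin, and put $\chi_R=\chi(\cdot/R)$ for $R\ge1$. The functions $L\chi_R$ tend to zero pointwise and are uniformly bounded by linear growth, so $\int wL\chi_R\to0$. For any $\phi\in C_c^\infty(\R^D)$ and large $R$, the functions $\|\phi\|_\infty\chi_R\pm\phi$ are non-negative. Applying the inequality above to them and letting $R\to\infty$ yields $\int wL\phi=0$. By the criterion of Methods~\ref{app:stationary} and Assumption~\ref{ass:2}, $w=\lambda\rho$ with $\lambda>0$. Thus $q=(1-\lambda)\rho$ on $\Omega$.
\end{proof}

\end{document}
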